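\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\e{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bd{\mathbf{d}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\V{\mathcal{V}}
\def\R{\mathbb{R}}
\def\ee{\mathrm{e}}
\def\ii{\mathrm{i}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sat}{sat}

\title[Robust Simulation Functions: An Invariant-Zero Approach]{Robust Simulation Functions for Slope-Restricted Systems: An Invariant-Zero Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
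This work addresses the existence of \emph{robust simulation functions with disturbance refinement} between a system with slope-restricted nonlinearities and its reduced-order abstraction. The construction of Wooding, Lavaei and Soudjani needs a set of matrix equalities and a matrix inequality. We remove the inequality, at the price of a simulation function that is only Lipschitz and interfaces that may be discontinuous. Suppose that the map from the (unconstrained) interface signals to the arguments of the non-cancellable nonlinearities is right invertible, and that no two conjugate pairs of its zeros in the closed right half-plane share a real part. We prove that an exponentially decaying simulation function, comparable to the state mismatch, then exists for every admissible nonlinearity \emph{if and only if} a relaxed form of the equalities holds and the error system is stabilisable for every constant choice of slopes. Without the two assumptions, we give a sufficient condition that is weaker than the matrix inequality. The usual form of the output error bound is retained when the corrective feedback is sampled fast enough. A four-state case study with one saturation passes our test, although it has no such simulation function that depends on the state mismatch alone, quadratic or not.
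\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Power networks and other safety-critical cyber-physical systems call for controllers that come with a proof of correctness. Symbolic control supplies such proofs~\cite{Tab09}, but its cost grows exponentially with the number of states. It is therefore common to design the controller for a reduced-order model and to transfer it to the plant through an interface.

Simulation functions certify this transfer by bounding the distance between the two outputs~\cite{GP09}. The work~\cite{KWL20} allows disturbances in the plant. In~\cite{WLVS23}, a second interface passes measured disturbances on to the abstraction, which leads to \emph{robust simulation functions (RSFs) with disturbance refinement}. The main theorem of Wooding, Lavaei and Soudjani~\cite[Theorem~1]{WLS23} constructs such a function for systems with one slope-restricted nonlinearity. It has two kinds of hypotheses. Matrix equalities make a subspace $\x_1=P\x_2$ invariant, and a matrix inequality makes a quadratic norm of $\x_1-P\x_2$ decrease.

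For linear systems, simulation functions are characterised geometrically in~\cite{RZ18}. For slope-restricted systems, the work~\cite{ZA18} uses a quadratic function and a matrix inequality of circle-criterion type, and shows that its equalities are necessary for that function and interface. The feasibility of such inequalities is limited by unstable zeros~\cite{AK01}. The equalities are relaxed by means of a residual term in~\cite{SAZ20}. More recently, a more general simulation relation is studied in~\cite{HLAZZ26}, and a data-driven construction in~\cite{SSJL26}. The results of~\cite{NGS26} cover general nonlinear systems, but assume that any trajectory of the plant can be stabilised by feedback. Contraction metrics give sufficient conditions for properties of this kind~\cite{MS17}.

The closest exact results concern continuous piecewise linear and piecewise affine systems. Under invertibility assumptions, Hautus-type tests decide their controllability and their open-loop stabilisability to an equilibrium~\cite{CHS08a,CHS08b,TC14}. An RSF asks for more: every trajectory of the abstraction must be followed, by feedback, with uniform constants and under disturbances. To our knowledge, no exact test for this property is available for slope-restricted systems.

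\smallskip
\noindent\textbf{Original Contributions.} We allow any number of scalar nonlinearities and consider exponentially decaying Lipschitz RSFs that are comparable to $\nm{\x_1-P\x_2}$. We replace the matrix inequality by a weaker condition on an adjoint equation (Theorem~\ref{thm:rsf}), and we recover the output error bound with a sampled corrective feedback (Theorem~\ref{thm:bound}). Our main result concerns right-invertible error systems with non-resonant zeros. For these, an RSF exists for all admissible nonlinearities exactly when one exists for all affine ones, and this is decided by linear equalities and a rank test at finitely many zeros (Theorem~\ref{thm:exact}). The improvement comes from letting the RSF depend on $\x_2$ as well as on $\x_1-P\x_2$. The state of the abstraction predicts the slopes that the error will meet, whereas a function of the error alone must guard against all of them at once.

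Our results go beyond~\cite{WLS23} in three respects. First, the hypotheses are weaker, and they cover systems for which no function of $\x_1-P\x_2$ works (Proposition~\ref{prop:sep}). Second, under the two structural assumptions they are also necessary, and non-resonance cannot be omitted from this equivalence (Proposition~\ref{prop:res}). Third, several nonlinearities are treated together, so a network can be tested as a whole. There is also a cost. Our RSF is defined through an optimal control problem rather than in closed form, and its interfaces are only shown to be continuous almost everywhere. When the matrix inequality is feasible, we do not claim smaller gains than those of~\cite{WLS23}.

The proofs use three known devices: the duality between stabilisability and weak observability~\cite{TWX20}, the fixed-point passage from linear time-varying to nonlinear systems~\cite{DK70}, and feedback design from the inf-convolution of a value function~\cite{CLSS97} (see also~\cite{MRS04}). The new steps are to make these uniform over all slope signals, to remove the offset that sampling usually causes, and to reduce time-varying slopes to constant ones.

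Section~\ref{sec:prel} introduces the systems and a running case study. Section~\ref{sec:sim} states the main results, and Section~\ref{sec:poc} applies them to two examples. Networks are discussed in Section~\ref{sec:net}, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Notations and Preliminaries}\label{sec:prel}

We write $\R^+$ for the non-negative reals, $\nm{\cdot}$ for the Euclidean and the induced norm, and $\nm{\cdot}_\infty$ for the essential supremum over time. The symbols $\mathbb I$, $B^T$ and $B^\dagger$ stand for the identity, the transpose (without conjugation) and the Moore--Penrose inverse. We set $\sat(s)=\max\{-1,\min\{1,s\}\}$. The upper Dini derivative of a function $\V$ in a direction $g$ is
\[
D^+\V(\x;g)=\limsup_{h\downarrow0}\frac{\V(\x+hg)-\V(\x)}{h}.
\]
As in~\cite{WLS23}, the subscripts $1$ and $2$ refer to the concrete system and to its abstraction.

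\begin{definition}[Slope-Restricted Systems]
Fix real numbers $a_i<b_i$, $i\in\{1,\dots,k\}$. Let $\Phi$ be the set of maps $\phi(\sigma)=[\phi_1(\sigma_1);\dots;\phi_k(\sigma_k)]$ with
\[
a_i\le\frac{\phi_i(s)-\phi_i(s')}{s-s'}\le b_i\qquad\text{for all } s\ne s'.
\]
For $\phi\in\Phi$, we consider
\begin{equation}\label{eq:sys}
\Sigma_z\!:\begin{cases}\dot\x_z=A_z\x_z+B_z\bu_z+D_z\bd_z+E_z\phi(F_z\x_z),\\ \y_z=C_z\x_z,\end{cases}\qquad z\in\{1,2\},
\end{equation}
with state $\x_z\in\R^{n_z}$, control input $\bu_z$ and disturbance $\bd_z$. The right-hand side of the state equation is denoted by $g_z(\x_z,\bu_z,\bd_z)$.
\end{definition}

The class treated in~\cite{WLS23} is the case $k=1$. As in the construction given there, $\phi$ is known, $\bd_1$ is measured, and the interfaces choose $\bu_1$ and $\bd_2$ without amplitude constraints. Throughout, we fix a matrix $P\in\R^{n_1\times n_2}$ and call $\e=\x_1-P\x_2$ the state mismatch.

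\smallskip
\noindent\textbf{Running Case Study.} A variable $f$, which may be thought of as a frequency deviation, is subject to a nonlinear feedback $\phi(f)$. It is actuated through a first-order lag followed by the all-pass filter $(s^2-2s+2)/(s^2+2s+2)$, a second-order model of a delay. The abstraction omits the lag. With $f$ as the first state,
\begin{gather*}
A_2=\begin{bmatrix}0&0&-4\\0&0&1\\0&-2&-2\end{bmatrix},\quad
B_2=-D_2=\begin{bmatrix}1\\0\\1\end{bmatrix},\quad
E_2=F_2^T=C_2^T=\begin{bmatrix}1\\0\\0\end{bmatrix},\\
A_1=\begin{bmatrix}A_2&B_2\\0&-1\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
P=\begin{bmatrix}\mathbb I\\0\end{bmatrix}\in\R^{4\times3},
\end{gather*}
and $D_1=PD_2$, $E_1=F_1^T=C_1^T=PE_2$.

\section{Simulation Functions}\label{sec:sim}

\subsection{Lipschitz Robust Simulation Functions}
The next definition records the properties of the function constructed in~\cite{WLS23}, without prescribing its form.

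\begin{definition}[Lipschitz RSF]\label{def:rsf}
Let $\lambda>0$. A globally Lipschitz function $\V:\R^{n_1}\times\R^{n_2}\to\R^+$ is a \emph{Lipschitz RSF of rate $\lambda$} from $\Sigma_2$ to $\Sigma_1$ if there are constants $\alpha_1,\alpha_2>0$, increasing linear functions $\gamma_1,\gamma_2$, and interfaces $u_\V(\bu_2,\x_1,\x_2)$ and $d_\V(\bd_1,\x_1,\x_2)$ of at most linear growth such that, for all $\x=(\x_1,\x_2)$, $\bu_2$ and $\bd_1$,
\begin{gather}
\nm{C_1\x_1-C_2\x_2}\le\V(\x),\qquad \alpha_1\nm{\e}\le\V(\x)\le\alpha_2\nm{\e},\label{eq:sand}\\
D^+\V(\x;g)\le-\lambda\big(\V(\x)-\gamma_1(\nm{\bd_1})-\gamma_2(\nm{\bu_2})\big),\label{eq:decay}
\end{gather}
where $g=[g_1(\x_1,u_\V,\bd_1);g_2(\x_2,\bu_2,d_\V)]$.
\end{definition}

Wherever $\V$ is differentiable, \eqref{eq:decay} implies the decrease condition of~\cite[Definition~3]{WLS23}. That definition asks for a smooth function and continuous interfaces, which we do not. On the other hand, it does not ask for a rate, for linear gains or for the comparison with $\nm{\e}$. The function $\sqrt{\e^TM\e}$ of~\cite{WLS23} has all three, and our necessity statements refer to functions that have them too.

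\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{problem}\label{prob}
Given the matrices in~\eqref{eq:sys}, the slope bounds and $P$, decide whether a Lipschitz RSF exists for every $\phi\in\Phi$. If it does, provide interfaces with a guaranteed bound on $\nm{\y_1-\y_2}$.
\end{problem}
\end{minipage}}
\end{center}

\subsection{Existence without Matrix Inequalities}
The two interfaces act on $\e$ through a single matrix, and we set
\[
B=[\,B_1\ \ {-PD_2}\,],\qquad \Pi=\mathbb I-BB^\dagger .
\]
Channel $i$ is called \emph{active} if the $i$th column of $\Pi E_1$ is nonzero. The other channels can be cancelled by the interfaces. Let $E$ consist of the active columns of $\Pi E_1$, and $F$ of the corresponding rows of $F_1$. Let $\mathcal D$ be the set of diagonal matrices with entries $\delta_i\in[a_i,b_i]$, where $i$ runs over the active channels.

Fix arbitrary matrices $R_1,R_2$ of compatible sizes. Any values of $\bu_1$ and $\bd_2$ can be written as
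\begin{equation}\label{eq:int}
\begin{bmatrix}\bu_1\\ \bd_2\end{bmatrix}=\omega(\x_1,\x_2)+\begin{bmatrix}R_2\bu_2\\R_1\bd_1\end{bmatrix}+\bv,
\end{equation}
where $\bv$ is a free correction and
\[
\omega(\x_1,\x_2)=-B^\dagger\big((A_1P-PA_2)\x_2+E_1\phi(F_1\x_1)-PE_2\phi(F_2\x_2)\big).
\]
Substitution in~\eqref{eq:sys} gives
\begin{equation}\label{eq:err}
\dot\e=(A_1+E\Delta F)\e+B\bv+r(\x_2)+(D_1-PD_2R_1)\bd_1+(B_1R_2-PB_2)\bu_2 .
\end{equation}
Here $\Delta\in\mathcal D$ collects the secant slopes of $\phi$ between $F_1P\x_2$ and $F_1\x_1$, and
\[
r(\x_2)=\Pi\big((A_1P-PA_2)\x_2+E_1\phi(F_1P\x_2)-PE_2\phi(F_2\x_2)\big).
\]
The residual $r$ vanishes under the \emph{matching equalities}
\begin{subequations}\label{eq:match}
\begin{gather}
C_2=C_1P,\qquad \Pi(A_1P-PA_2)=0,\qquad \Pi(E_1-PE_2)=0,\\
\text{row $i$ of $F_2-F_1P$ is zero for every active channel $i$.}\label{eq:matchF}
\end{gather}
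\end{subequations}
These follow from the equalities (11a)--(11d) of~\cite{WLS23}, on multiplying the last two by $\Pi$. The matrix inequality is replaced by the following condition.

\begin{definition}[Silent Solutions]
A \emph{silent solution} is a solution of
\begin{equation}\label{eq:adj}
\dot p=-(A_1+E\Delta(t)F)^Tp,
\end{equation}
for some measurable signal $\Delta(t)\in\mathcal D$, along which $B^Tp\equiv0$. For $\lambda_0\ge0$, \emph{condition $\mathsf S(\lambda_0)$} holds if $\ee^{-\lambda_0t}p(t)$ is unbounded for every nonzero silent solution on $[0,\infty)$.
\end{definition}

A silent solution describes a component $p^T\e$ of the mismatch on which the correction has no effect. The next lemma relates the condition to the earlier hypothesis.

\begin{lemma}\label{lem:lmi}
Suppose that there are matrices $M\succ0$, $K$, $L$ and a number $\lambda>0$ such that $H=A_1+BK+(E_1+BL)\operatorname{diag}(\delta_1,\dots,\delta_k)F_1$ satisfies
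\begin{equation}\label{eq:lmi}
H^TM+MH\preceq-2\lambda M\qquad\text{for all }\delta_i\in[a_i,b_i].
\end{equation}
Then $\mathsf S(\lambda_0)$ holds for every $\lambda_0\in[0,\lambda)$.
\end{lemma}

\begin{remark}
With $K=[K_2;K_1+Q_1]$ and $L=[L_{21};L_{11}]$, \eqref{eq:lmi} is inequality (10b) of~\cite{WLS23}. It is printed there for the upper slope only, but it has to be imposed at both ends of the interval. For example, let both systems be $\dot\eta=\eta+\sat(\sigma)$, $\dot\sigma=u$, $y=\eta$, with $P=\mathbb I$. The equalities hold, and the inequality is feasible at slope $1$ by controllability. Yet outputs that start more than $2$ apart diverge under all inputs. Our comparisons are with the two-sided version~\eqref{eq:lmi}.
\end{remark}

We can now state the existence result. It needs no assumption on invertibility or on zeros.

\begin{theorem}\label{thm:rsf}
Let $\lambda_0\ge0$, and assume~\eqref{eq:match} and $\mathsf S(\lambda_0)$. Then there is $\lambda>\lambda_0$ such that, for every $\phi\in\Phi$, there is a Lipschitz RSF $\V$ of rate $\lambda$ from $\Sigma_2$ to $\Sigma_1$. Its interfaces are given by~\eqref{eq:int} with a static correction $\bv=v_\V(\x_1,\x_2)$, which is continuous almost everywhere and satisfies $\nm{v_\V}\le\alpha_3\nm{\e}$. The constants $\alpha_1,\alpha_2,\alpha_3$ and the gains $\gamma_1,\gamma_2$ do not depend on $\phi$.
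\end{theorem}

A discontinuous feedback need not generate classical solutions. We therefore sample the correction, while the other terms of~\eqref{eq:int} are applied continuously. The bound of~\cite[Theorem~2]{WLS23} then holds with no additional term.

\begin{theorem}\label{thm:bound}
Under the assumptions of Theorem~\ref{thm:rsf}, there is $\tau>0$, independent of $\phi$, with the following property. Let $0=t_0<t_1<\cdots$ tend to infinity with $t_{j+1}-t_j\le\tau$, and apply~\eqref{eq:int} with $\bv(t)=v_\V(\x(t_j))$ on $[t_j,t_{j+1})$. For all initial states and all bounded measurable $\bu_2,\bd_1$, the solution exists on $[0,\infty)$, is unique, and satisfies
\begin{equation}\label{eq:bound}
\nm{\y_1(t)-\y_2(t)}\le\V(\x(t))\le\ee^{-\lambda t}\V(\x(0))+(1-\ee^{-\lambda t})\Gamma\le\epsilon,
\end{equation}
where $\Gamma=\gamma_1(\nm{\bd_1}_\infty)+\gamma_2(\nm{\bu_2}_\infty)$ and $\epsilon=\max\{\V(\x(0)),\Gamma\}$.
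\end{theorem}

Since $\nm{\e}\le\epsilon/\alpha_1$, the refined disturbance $\bd_2$ is the sum of $R_1\bd_1$, a known function of $\x_2$, and a term bounded by a constant times $\epsilon$. The abstract controller can therefore be designed against a bounded disturbance.

\begin{remark}\label{rem:res}
The residual can be treated as a further disturbance, as proposed in~\cite{SAZ20}. If only $\mathsf S(\lambda_0)$ is assumed, the same construction bounds $\V(\x(t))$ as in~\eqref{eq:bound}, with a constant times $\sup_{s\le t}\nm{r(\x_2(s))}$ added to $\Gamma$. The output mismatch is then at most $\V(\x)+\nm{(C_1P-C_2)\x_2}$.
\end{remark}

Inequality~\eqref{eq:lmi} makes no use of the time invariance of $\phi$. Among conditions with this feature, $\mathsf S(\lambda_0)$ is the weakest possible. To make this precise, call $\phi(t,\sigma)$ a \emph{time-varying nonlinearity} if it is measurable in $t$, $\phi(\cdot,0)$ is bounded, and $\phi(t,\cdot)\in\Phi$ for every $t$.

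\begin{proposition}\label{prop:tv}
Let $\lambda_0\ge0$ and assume~\eqref{eq:match}. Then $\mathsf S(\lambda_0)$ holds if and only if, for every time-varying nonlinearity (known in advance), there are $c>0$, $\lambda>\lambda_0$ and causal interfaces that guarantee
\[
\nm{\e(t)}\le c\big(\ee^{-\lambda t}\nm{\e(0)}+\nm{\bd_1}_\infty+\nm{\bu_2}_\infty\big),\qquad t\ge0,
\]
for all initial states and all bounded measurable $\bd_1,\bu_2$.
\end{proposition}

\subsection{An Exact Test at the Invariant Zeros}
Condition $\mathsf S(\lambda_0)$ involves all slope signals. We now reduce it to constant slopes. The error system is \emph{right invertible} if $F(s\mathbb I-A_1)^{-1}B$ has full row rank as a rational matrix. With one active channel, this only says that the interfaces have some influence on the argument of the nonlinearity. Under right invertibility, the pencil
\[
\mathcal P(s)=\begin{bmatrix}A_1-s\mathbb I&B\\F&0\end{bmatrix}
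\]
has full row rank except at finitely many points, its \emph{invariant zeros}. The zeros are \emph{non-resonant} in the half-plane $\re s\ge-\lambda_0$ if every vertical line in it contains at most one zero with positive imaginary part. Multiple zeros are allowed and are counted once. Non-resonance is automatic if the half-plane contains at most three zeros.

The next theorem is the main result. For such systems, the choice $\lambda_0=0$ solves Problem~\ref{prob}, and larger values of $\lambda_0$ determine the supremum of the attainable rates.

\begin{theorem}\label{thm:exact}
Let $\lambda_0\ge0$. Assume that the error system is right invertible and that its zeros are non-resonant in $\re s\ge-\lambda_0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\phi\in\Phi$ there is a Lipschitz RSF of some rate $\lambda>\lambda_0$.
\item[(ii)] For every affine $\phi\in\Phi$ there is a Lipschitz RSF of some rate $\lambda>\lambda_0$.
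\item[(iii)] The equalities~\eqref{eq:match} hold, and
\begin{equation}\label{eq:hautus}
\rank[\,A_1+E\Delta F-s\mathbb I\ \ B\,]=n_1\qquad\text{for all }\Delta\in\mathcal D,\ \re s\ge-\lambda_0 .
\end{equation}
\end{itemize}
In that case $\mathsf S(\lambda_0)$ holds, and so do all conclusions of Theorems~\ref{thm:rsf} and~\ref{thm:bound}.
\end{theorem}

\begin{remark}\label{rem:test}
A vector $p^T$ annihilates the matrix in~\eqref{eq:hautus} exactly when $[p;\Delta E^Tp]\in\ker\mathcal P(s)^T$. Hence the rank can drop only at a zero $\zeta$. Suppose that $\ker\mathcal P(\zeta)^T$ is spanned by one vector $[p;\nu]$, as it is for a simple zero. Then the rank drops at $\zeta$ for some $\Delta\in\mathcal D$ exactly when
\[
\nu_i\in\{\delta\,(E^Tp)_i:\ a_i\le\delta\le b_i\}\qquad\text{for every active channel }i .
\]
In this case the test takes one scalar check per zero and per channel.
\end{remark}

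\section{Proof of Concept}\label{sec:poc}

\subsection{A System beyond Functions of the Mismatch}
\textbf{Running case study (continued).} We have $A_1P=PA_2$, $E_1=PE_2$, $F_2=F_1P$ and $C_2=C_1P$, so~\eqref{eq:match} holds. The columns of $B$ are $[0;0;0;1]$ and $[1;0;1;0]$. The channel is therefore active, and $FB=[0\ 1]\neq0$ gives right invertibility. The equation $\mathcal P(\zeta)^T[p;\nu]=0$ reads
\[
p_4=0,\quad p_3=-p_1,\quad p_2=(2-\zeta)p_1,\quad \zeta p_2=2p_1,\quad \nu=\zeta p_1 .
\]
Thus the zeros are $\zeta=1\pm\ii$, with
\begin{equation}\label{eq:ker}
p=[1;\,2-\zeta;\,-1;\,0],\qquad \nu=\zeta,\qquad E^Tp=1 .
\end{equation}
Since $\nu$ is not real, Remark~\ref{rem:test} shows that~\eqref{eq:hautus} holds for all slope bounds and all $\lambda_0$. By Theorem~\ref{thm:exact}, this pair has Lipschitz RSFs of arbitrarily large rate for \emph{every} globally Lipschitz $\phi$. In contrast, a single saturation rules out the forms used in~\cite{ZA18,WLS23}.

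\begin{proposition}\label{prop:sep}
In the running case study with $\phi=2\sat$, no Lipschitz RSF has the form $\V(\x_1,\x_2)=U(\x_1-P\x_2)$, whatever the function $U$, the rate and the interfaces. In particular, \eqref{eq:lmi} is infeasible for the slope interval $[0,2]$.
\end{proposition}

\subsection{The Role of the Two Assumptions}
Right invertibility cannot be dropped from Theorem~\ref{thm:exact}. For $\Sigma_1=\Sigma_2$, $P=\mathbb I$ and $B=0$, the theorem would imply Kalman's conjecture on absolute stability, which is false in dimension four~\cite{BL96}.

Non-resonance cannot be dropped either. Let $P=\mathbb I$, and let both systems have the full state as output, no disturbance, and the dynamics
\begin{equation}\label{eq:resex}
\dot\eta=Z\eta+\beta_0\sigma+\beta_1\phi(\sigma),\qquad\dot\sigma=\rho,\qquad\dot\rho=-4\sigma+u,
\end{equation}
where $\eta\in\R^4$ and
\[
Z=\operatorname{diag}(Z_0,3Z_0),\quad Z_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad\beta_0=[0;-1;0;-1],\quad\beta_1=[2;0;0;0].
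\]

\begin{proposition}\label{prop:res}
For~\eqref{eq:resex} with slope interval $[-2,2]$, the error system is right invertible, its zeros are $\pm\ii$ and $\pm3\ii$, and condition {\rm(iii)} of Theorem~\ref{thm:exact} holds for every $\lambda_0$. However, if $\phi\in\Phi$ equals $s^2/2$ on $[-2,2]$, there is no Lipschitz RSF of any rate.
\end{proposition}

The abstraction can make the slope oscillate at frequency $2$. This couples the two pairs of zeros and produces a silent solution that no constant slope reveals.

\section{System Interconnection}\label{sec:net}

Consider $N$ subsystems of the form~\eqref{eq:sys} whose internal disturbances are linear functions of the states of their neighbours, as in~\cite{WLS23}, and let their abstractions be coupled linearly as well. Both networks are again of the form~\eqref{eq:sys}. The couplings enter only $A_1$ and $A_2$, and the matrices $D_z$ now carry only the external disturbances.

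If $P$ is block diagonal, then so are $B$, $E$ and $F$. Suppose that each local product $F^jB^j$ has full row rank. Since $F(s\mathbb I-A_1)^{-1}B=FB/s+O(|s|^{-2})$, the network is right invertible for every coupling. Whenever its zeros are non-resonant, Theorem~\ref{thm:exact} decides the existence of an RSF for the network, with no small-gain or dissipativity condition. The resulting interface is centralised.

In the nonlinear New England model of~\cite{WLS23}, $E_1$ is a multiple of $B_1$. No channel is active there, and~\eqref{eq:hautus} with $\lambda_0=0$ is ordinary stabilisability of $(A_1,B)$. The present results matter when the interfaces cannot cancel the nonlinearity, for instance because of actuator dynamics as in our case study.

\section{Conclusion}\label{sec:con}

We constructed Lipschitz robust simulation functions with disturbance refinement for slope-restricted systems without solving a matrix inequality, and we bounded the output error under a sampled correction. For right-invertible error systems with non-resonant zeros, the matching equalities and a rank test at the zeros are necessary and sufficient for such functions to exist for all admissible nonlinearities. We do not know whether the same hypotheses always allow continuous static interfaces. Efficient computation of the simulation function, optimisation of its gains and decentralised interfaces are further directions for research.

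\appendix

\section{Proof of Statements}

In the coordinates $\xi=[\e;\x_2]$, with $\x_1=\e+P\x_2$, the two systems under~\eqref{eq:int} become
\begin{equation}\label{eq:joint}
\dot\xi=g_0(\xi)+\mathcal B\bv+\bw,\qquad \bw=G_1\bd_1+G_2\bu_2+[r(\x_2);0],
\end{equation}
where
\begin{gather*}
g_0(\xi)=\begin{bmatrix}A_1\e+\Pi E_1\big(\phi(F_1\x_1)-\phi(F_1P\x_2)\big)\\ A_2\x_2+E_2\phi(F_2\x_2)+[\,0\ \ D_2\,]\,\omega(\x_1,\x_2)\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B_1&-PD_2\\0&D_2\end{bmatrix},\\
G_1=[D_1-PD_2R_1;\,D_2R_1],\qquad G_2=[B_1R_2-PB_2;\,B_2].
\end{gather*}
Trajectories of the differential equation in~\eqref{eq:joint} with $\bw$ replaced by $0$ are called \emph{nominal}. Along them, $\dot\e=(A_1+E\Delta(t)F)\e+B\bv$ with $\Delta(t)\in\mathcal D$. We fix $\ell>0$ that bounds $\nm{A_1+E\Delta F}$ on $\mathcal D$ and the Lipschitz constant of $g_0$ for all $\phi\in\Phi$. Up to the end of the proof of Proposition~\ref{prop:tv}, constants are independent of $\phi$ and of the initial state, and $c$ may change from line to line.

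\begin{proof}[Proof of Lemma~\ref{lem:lmi}]
A silent solution has $B^Tp=0$ and hence $\Pi p=p$. It therefore solves $\dot p=-H(t)^Tp$, where the inactive channels are given any admissible slopes. Multiplying~\eqref{eq:lmi} on both sides by $M^{-1}$ yields
\[
\tfrac{d}{dt}\,p^TM^{-1}p=-p^T(HM^{-1}+M^{-1}H^T)p\ge2\lambda\,p^TM^{-1}p .
\]
Thus $\nm{p(t)}\ge c\,\ee^{\lambda t}\nm{p(0)}$ with $c>0$.
\end{proof}

The proof of Theorem~\ref{thm:rsf} rests on three lemmas, none of which uses~\eqref{eq:match}.

\begin{lemma}\label{lem:obs}
Assume $\mathsf S(\lambda_0)$. There are $T,\beta>0$ such that, with $\theta=\frac12\ee^{-\lambda_0T}$, every solution of~\eqref{eq:adj}, for every measurable $\Delta(t)\in\mathcal D$, satisfies
\begin{equation}\label{eq:obs}
\nm{p(0)}^2\le\theta^2\nm{p(T)}^2+\beta\int_0^T\nm{B^Tp(t)}^2dt .
\end{equation}
\end{lemma}

\begin{proof}
We use the following compactness property twice. Let $p_j$ solve~\eqref{eq:adj} with signals $\Delta_j$ and $\nm{p_j(0)}=1$. Along a subsequence, $\Delta_j$ converges weak-$*$ in $L^\infty$ to a signal $\Delta$, which has values in $\mathcal D$ because $\mathcal D$ is compact and convex. By the Arzel\`a--Ascoli theorem, we may also assume that $p_j\to p$ locally uniformly. Passing to the limit in the integral equation shows that $p$ solves~\eqref{eq:adj} with the signal $\Delta$.

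Write $q(t)=\ee^{-\lambda_0t}\nm{p(t)}$. There is $T_0$ such that every silent solution on $[0,T_0]$ has $\max_{[0,T_0]}q\ge2q(0)$. Otherwise there would be silent solutions on $[0,j]$ with $q(0)=1$ and $q<2$, and their limit would contradict $\mathsf S(\lambda_0)$.

Let $p$ be silent on $[0,T]$ with $\nm{p(0)}=1$. Time shifts of silent solutions are silent. Starting from $s_0=0$, and as long as $s_j\le T-T_0$, we can thus find $s_{j+1}\in(s_j,s_j+T_0]$ with $q(s_{j+1})\ge2q(s_j)$. Since $q$ is bounded on $[0,T]$, this stops at some $s_m>T-T_0$, and $m>T/T_0-1$. Hence
\[
q(T)\ge\ee^{-(\ell+\lambda_0)T_0}\,2^{T/T_0-1}.
\]
Fix $T$ so that the right-hand side exceeds $2$. Then $\theta\nm{p(T)}>1$ for all such $p$.

If~\eqref{eq:obs} failed for every $\beta=j\in\mathbb N$, we could normalise the offending solutions by $\nm{p_j(0)}=1$. Their limit would be silent on $[0,T]$ with $\theta\nm{p(T)}\le1$, a contradiction.
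\end{proof}

\begin{lemma}\label{lem:open}
Assume $\mathsf S(\lambda_0)$. There is $c_0$ such that, for every $\phi\in\Phi$ and every $\xi(0)$, some continuous $\bv$ on $[0,T]$ gives a nominal trajectory with
\[
\nm{\e(T)}\le\theta\nm{\e(0)},\qquad \nm{\e(t)}+\nm{\bv(t)}\le c_0\nm{\e(0)}\quad\text{on }[0,T].
\]
The same holds for time-varying nonlinearities.
\end{lemma}

\begin{proof}
Put $\e_0=\e(0)$. First fix a signal $\Delta$, and let $\Psi(t,s)$ be the transition matrix of $A_1+E\Delta(t)F$. The solutions of~\eqref{eq:adj} are $p(t)=\Psi(T,t)^Tp(T)$, so~\eqref{eq:obs} states that
\[
\Psi(T,0)\Psi(T,0)^T\preceq S:=\theta^2\mathbb I+\beta\int_0^T\Psi(T,t)BB^T\Psi(T,t)^Tdt .
\]
Set $h=-S^{-1}\Psi(T,0)\e_0$ and $\bv_\Delta(t)=\beta B^T\Psi(T,t)^Th$. With this input, the linear system reaches $\e(T)=\Psi(T,0)\e_0+(S-\theta^2\mathbb I)h=-\theta^2h$. Consequently
\[
\nm{\e(T)}^2\le\theta^2h^TSh=\theta^2\nm{S^{-1/2}\Psi(T,0)\e_0}^2\le\theta^2\nm{\e_0}^2 .
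\]
Since $S\succeq\theta^2\mathbb I$, the supremum norm and the Lipschitz constant of $\bv_\Delta$ are at most $c\nm{\e_0}$, uniformly in $\Delta$. The functions obeying these two bounds form a compact convex subset $\mathcal C$ of the continuous functions on $[0,T]$. The map $\Delta\mapsto\bv_\Delta\in\mathcal C$ is continuous for the $L^1$ norm on signals.

Suppose now that $\phi$ is continuously differentiable in $\sigma$. For $\bv\in\mathcal C$, take the nominal trajectory from $\xi(0)$, and let $\Delta_\bv(t)$ have the entries
\[
\int_0^1\phi_i'\big((F_1P\x_2(t))_i+s\,(F_1\e(t))_i\big)\,ds .
\]
By Gronwall's inequality and dominated convergence, $\bv\mapsto\Delta_\bv$ is continuous into $L^1$. Schauder's theorem gives $\bv\in\mathcal C$ with $\bv=\bv_{\Delta_\bv}$. For this input, the mismatch of the nonlinear system solves the linear equation with the signal $\Delta_\bv$. Hence $\nm{\e(T)}\le\theta\nm{\e_0}$.

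For general $\phi$, mollify each $\phi_i$ in its scalar argument. The slope bounds are preserved, and the corresponding vector fields converge uniformly to $g_0$. A subsequence of the fixed points converges in $\mathcal C$, and the trajectories converge by Gronwall's inequality, so the estimate persists. The bound on $\e(t)$ follows from $\nm{\dot\e}\le\ell\nm{\e}+\nm{B}\nm{\bv}$. No step used time invariance of $\phi$.
\end{proof}

\begin{lemma}\label{lem:fb}
Assume $\mathsf S(\lambda_0)$. There are $\lambda>\lambda_0$ and $\tau,\gamma,\alpha_2,\alpha_3>0$ with the following property. For every $\phi\in\Phi$, there are a globally Lipschitz function $\V$ and an almost everywhere continuous map $v_\V$ such that
\[
(1+\nm{C_1})\nm{\e}\le\V(\xi)\le\alpha_2\nm{\e},\qquad\nm{v_\V(\xi)}\le\alpha_3\nm{\e}.
\]
Moreover, for every $\xi_0$ and every bounded measurable signal $\bw$, the solution of $\dot\xi=g_0(\xi)+\mathcal Bv_\V(\xi_0)+\bw$ with $\xi(0)=\xi_0$ satisfies
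\begin{equation}\label{eq:step}
\V(\xi(t))\le\ee^{-\lambda t}\V(\xi_0)+(1-\ee^{-\lambda t})\,\gamma\nm{\bw}_\infty,\qquad0\le t\le\tau .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda_0<\lambda<\mu<\lambda_0+(\ln2)/T$, so that $\theta\ee^{\mu T}<1$.

\smallskip
\emph{Step 1: a value function.} Define
\[
J(\xi)=\inf_{\bv}\int_0^\infty\ee^{2\mu t}\big(\nm{\e(t)}^2+\nm{\bv(t)}^2\big)dt
\]
over nominal trajectories from $\xi$ with $\bv\in L^2_{\rm loc}$. Applying Lemma~\ref{lem:open} on successive intervals of length $T$ gives $J(\xi)\le c_2\nm{\e}^2$. Along a trajectory of finite cost, $\liminf_{t\to\infty}\nm{\e(t)}=0$ and
\[
-\tfrac{d}{dt}\nm{\e}^2\le(2\ell+\nm{B})(\nm{\e}^2+\nm{\bv}^2).
\]
Hence $J(\xi)\ge c_1\nm{\e}^2$ with $c_1=1/(2\ell+\nm B)$.

\smallskip
\emph{Step 2: uniform regularity.} We claim that for every $\varepsilon>0$ there is $C_\varepsilon$ with
\begin{equation}\label{eq:reg}
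J(\xi)\le(1+\varepsilon)J(\xi')+C_\varepsilon\nm{\xi-\xi'}^2\qquad\text{for all }\xi,\xi'.
\end{equation}
Let $\bv'$ have finite cost $I$ from $\xi'$, with mismatch $\e'(t)$, and put $T_1=4c_2/\varepsilon$. There is $s\in[0,T_1]$ with $\ee^{2\mu s}\nm{\e'(s)}^2\le I/T_1$. Apply $\bv'$ from $\xi$ on $[0,s]$. On this interval $\nm{\e(t)-\e'(t)}\le\varrho:=\ee^{\ell T_1}\nm{\xi-\xi'}$, and so
\[
\nm{\e(t)}^2\le(1+\varepsilon/2)\nm{\e'(t)}^2+(1+2/\varepsilon)\varrho^2 .
\]
Bounding the cost after time $s$ by Step~1, we obtain
\[
J(\xi)\le(1+\varepsilon/2)I+(1+2/\varepsilon)T_1\ee^{2\mu T_1}\varrho^2+2c_2I/T_1+2c_2\ee^{2\mu T_1}\varrho^2 .
\]
Since $2c_2/T_1=\varepsilon/2$, the infimum over $\bv'$ gives~\eqref{eq:reg}. Using~\eqref{eq:reg} in both directions, with $\varepsilon$ arbitrary, shows that $J$ is continuous.

\smallskip
\emph{Step 3: the feedback.} Fix $\varepsilon=(\mu-\lambda)/(4\mu+6\ell)$ and $\kappa=\max\{2C_\varepsilon,c_1\}$, and let
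\[
W(\xi)=\min_{\xi'}\big\{J(\xi')+\kappa\nm{\xi-\xi'}^2\big\}.
\]
Step~1 gives $\frac12c_1\nm{\e}^2\le W(\xi)\le c_2\nm{\e}^2$. The function $\sqrt W$ is an infimum of $\sqrt\kappa$-Lipschitz functions and is therefore $\sqrt\kappa$-Lipschitz. For each $\xi$, select a minimiser $\xi'$ and set
\[
v_\V(\xi)=-\kappa\mathcal B^T(\xi-\xi').
\]
Then $\nm{v_\V}^2\le\kappa\nm{\mathcal B}^2W$, which gives $\alpha_3$. From $W(\xi)\le J(\xi)$ and~\eqref{eq:reg} we get $(\kappa-C_\varepsilon)\nm{\xi-\xi'}^2\le\varepsilon J(\xi')$, whence
\begin{equation}\label{eq:near}
\kappa\nm{\xi-\xi'}^2\le2\varepsilon W(\xi).
\end{equation}
By Rademacher's theorem, $W$ is differentiable almost everywhere. At such a point every minimiser satisfies $\nabla W(\xi)=2\kappa(\xi-\xi')$, so the minimiser is unique. The set of minimisers is locally bounded and has a closed graph. Hence $v_\V$ is continuous at that point.

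\smallskip
\emph{Step 4: nominal decrease.} Let $\xi(t)$ be the nominal trajectory from $\xi_0$ with the constant input $v_0=v_\V(\xi_0)$. Let $\xi_0'$ be the selected minimiser, and put $W_0=W(\xi_0)$. Given $\varsigma>0$, let $\xi'(t)$ be a nominal trajectory from $\xi'_0$ whose input $\bv'$ has cost at most $J(\xi_0')+\varsigma$. Fix $0<t\le1/(2\ell)$, and write
\[
\chi=\xi-\xi',\qquad m=\int_0^t\nm{\bv'}^2ds,\qquad \bar v=\int_0^t\bv'\,ds,\qquad\varrho=\max_{s\le t}\nm{\chi(s)-\chi_0},
\]
where $\chi_0=\chi(0)$. Then $\nm{\bar v}^2\le tm$. The tail of $\bv'$ is admissible from $\xi'(t)$, so
\begin{equation}\label{eq:dp}
J(\xi'(t))\le\ee^{-2\mu t}\big(J(\xi_0')+\varsigma-m\big).
\end{equation}
Next,
\[
\chi(t)-\chi_0=\int_0^t\big(g_0(\xi)-g_0(\xi')\big)ds+\mathcal B(tv_0-\bar v).
\]
This identity, used at all times up to $t$, gives $\varrho\le\ell t(\nm{\chi_0}+\varrho)+\nm{\mathcal B}(t\nm{v_0}+\sqrt{tm})$. Hence $\varrho^2\le c(t^2W_0+tm)$. By the choice of $v_0$,
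\[
2\kappa\chi_0^T\mathcal B(tv_0-\bar v)=-2t\nm{v_0}^2+2v_0^T\bar v\le\frac{\nm{\bar v}^2}{2t}\le\frac m2 .
\]
Expanding $\nm{\chi_0+(\chi(t)-\chi_0)}^2$, we find
\begin{align*}
\kappa\nm{\chi(t)}^2&\le\kappa\nm{\chi_0}^2+2\kappa\ell t\nm{\chi_0}(\nm{\chi_0}+\varrho)+\tfrac m2+\kappa\varrho^2\\
&\le(1+3\ell t)\kappa\nm{\chi_0}^2+\tfrac m2+c(t^2W_0+tm).
\end{align*}
Add~\eqref{eq:dp}, and use $W(\xi(t))\le J(\xi'(t))+\kappa\nm{\chi(t)}^2$ and $W_0=J(\xi_0')+\kappa\nm{\chi_0}^2$. This yields
\[
W(\xi(t))\le(\ee^{-2\mu t}+ct^2)W_0+(2\mu+3\ell)t\,\kappa\nm{\chi_0}^2-\big(\ee^{-2\mu t}-\tfrac12-ct\big)m+\varsigma .
\]
By~\eqref{eq:near} and the choice of $\varepsilon$, the second term is at most $(\mu-\lambda)tW_0$. Choose $0<\tau\le1/(2\ell)$ such that, on $[0,\tau]$,
\[
\ee^{-2\mu t}\ge\tfrac12+ct,\qquad\ee^{-2\mu t}+(\mu-\lambda)t+ct^2\le\ee^{-2\lambda t}.
\]
The second inequality can be met because both sides equal $1$ at $t=0$ and their derivatives there satisfy $-\mu-\lambda<-2\lambda$. The constant $c$ does not depend on $\varsigma$ or $\bv'$. Letting $\varsigma\to0$ gives $W(\xi(t))\le\ee^{-2\lambda t}W_0$ on $[0,\tau]$.

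\smallskip
\emph{Step 5: perturbations.} Set $\V=(1+\nm{C_1})\sqrt{2W/c_1}$. It has the stated bounds, and it is Lipschitz with the constant $c_3=(1+\nm{C_1})\sqrt{2\kappa/c_1}$. The signal $\bw$ moves $\xi(t)$ by at most $t\ee^{\ell t}\nm{\bw}_\infty$. Decrease $\tau$ so that $t\ee^{\ell t}\le2(1-\ee^{-\lambda t})/\lambda$ on $[0,\tau]$. Then~\eqref{eq:step} holds with $\gamma=2c_3/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsf}]
Take $\V$ and $v_\V$ from Lemma~\ref{lem:fb}, regarded as functions of $(\x_1,\x_2)$. Let $\gamma_1,\gamma_2$ be increasing linear functions with slopes at least $\gamma\nm{G_1}$ and $\gamma\nm{G_2}$. By~\eqref{eq:match}, $r=0$ and $\y_1-\y_2=C_1\e$, so~\eqref{eq:sand} holds. The interfaces~\eqref{eq:int} have linear growth. To prove~\eqref{eq:decay}, apply~\eqref{eq:step} with constant $\bd_1$ and $\bu_2$. The trajectory is $\x+tg+o(t)$, and since $\V$ is Lipschitz, its value along the trajectory is $\V(\x+tg)+o(t)$. Subtract $\V(\x)$, divide by $t$ and let $t\downarrow0$.
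\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
On each sampling interval the closed-loop vector field is globally Lipschitz in the state, which gives existence and uniqueness. By~\eqref{eq:step},
\[
\V(\x(t))-\Gamma\le\ee^{-\lambda(t-t_j)}\big(\V(\x(t_j))-\Gamma\big),\qquad t\in[t_j,t_{j+1}].
\]
Induction on $j$ and~\eqref{eq:sand} give~\eqref{eq:bound}. Remark~\ref{rem:res} follows in the same way, by keeping the term $r(\x_2(\cdot))$ in $\bw$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Assume $\mathsf S(\lambda_0)$. On $[jT,(j+1)T)$, apply the input given by Lemma~\ref{lem:open} for the state $\xi(jT)$ and the nonlinearity $\phi(jT+\cdot,\cdot)$. On this interval, the true and nominal trajectories differ by at most $\varrho=T\ee^{\ell T}\nm{\bw}_\infty$. Thus
\[
\nm{\e((j+1)T)}\le\theta\nm{\e(jT)}+\varrho,\qquad\nm{\e(t)}\le c_0\nm{\e(jT)}+\varrho .
\]
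This gives the bound with $\lambda=\lambda_0+(\ln2)/T$.

Conversely, let $p\neq0$ be silent for a signal $\Delta$, with $\ee^{-\lambda_0t}p(t)$ bounded. Take $\phi(t,\cdot)$ linear with slopes $\Delta(t)$ on the active channels, and let $\bd_1=0$, $\bu_2=0$ and $\e(0)=p(0)$. By~\eqref{eq:err}, $p(t)^T\e(t)=\nm{p(0)}^2>0$ for all $t$ and all corrections. So $\e$ cannot decay at a rate above $\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The implication (i)$\Rightarrow$(ii) is immediate.

\smallskip
\emph{(ii)$\Rightarrow$(iii), the equalities.} On $\e=0$, \eqref{eq:sand} gives $\V=0$ and hence $C_2=C_1P$. Take also $\bu_2=0$ and $\bd_1=0$. Then~\eqref{eq:sand} and~\eqref{eq:decay} give $\alpha_1\nm{\dot\e}\le D^+\V\le0$. By~\eqref{eq:err}, $r(\x_2)+B\bv=0$, and applying $\Pi$ yields $r\equiv0$. This holds for every $\phi(\sigma)=\operatorname{diag}(\delta_i)\sigma+\phi_0$ with $\delta_i\in[a_i,b_i]$ and $\phi_0\in\R^k$. At $\x_2=0$ we obtain $\Pi(E_1-PE_2)=0$, and then
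\[
\Pi(A_1P-PA_2)+\Pi E_1\operatorname{diag}(\delta_i)(F_1P-F_2)=0 .
\]
Varying one $\delta_i$ at a time gives~\eqref{eq:matchF}. The second term therefore vanishes, and so does the first.

\smallskip
\emph{(ii)$\Rightarrow$(iii), the rank condition.} Suppose that $p^T[A_1+E\Delta F-\zeta\mathbb I\ \ B]=0$ for a complex vector $p\ne0$, with $\alpha=\re\zeta\ge-\lambda_0$. Take $\phi$ linear with slopes $\Delta$ on the active channels, and a Lipschitz RSF of rate $\lambda>\lambda_0$. Let $g(\x)$ be the closed-loop velocity for $\bu_2=0$ and $\bd_1=0$. By~\eqref{eq:err}, $p^T\dot\e=\zeta p^T\e$. So on the nonempty open set where $p^T\e\neq0$, the function $\ln|p^T\e|$ has derivative $\alpha$ along $g$. On this set, for $\varepsilon>0$, define
\[
\Theta(\x)=\ln\frac{\V(\x)}{|p^T\e|}+\varepsilon\ln\frac{1+\nm{\x}^2}{|p^T\e|}.
\]
The first term is bounded below by~\eqref{eq:sand}. The second tends to $+\infty$ as $\nm{\x}\to\infty$ or $p^T\e\to0$. Hence $\Theta$ attains its minimum. By linear growth of $g$, the derivative of $\ln(1+\nm{\x}^2)$ along $g$ is at most a constant $c$. At the minimiser,
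\[
0\le D^+\Theta(\x;g)\le-\lambda-\alpha+\varepsilon(c+|\alpha|).
\]
Since $\lambda+\alpha>0$, this is false for small $\varepsilon$.

\smallskip
\emph{(iii)$\Rightarrow$(i).} By Theorem~\ref{thm:rsf}, it suffices to prove $\mathsf S(\lambda_0)$. Suppose that $p\ne0$ is silent and that $\ee^{-\lambda_0t}p(t)$ is bounded.

We first show that $p$ is an exponential polynomial, whatever the slope signal. Put $\nu=\Delta(t)E^Tp$ and $Y=[p;\nu]$. Then $\mathcal P(-\frac d{dt})^TY=0$ in the sense of distributions on $(0,\infty)$. By right invertibility, some selection of rows of $\mathcal P(s)^T$ forms a square matrix $\mathcal N(s)$ with $\det\mathcal N\not\equiv0$. Multiplying by its adjugate gives $(\det\mathcal N)(-\frac d{dt})Y=0$. Hence, after a change on a null set,
\[
Y(t)=\sum_\zeta\ee^{-\zeta t}Y_\zeta(t),
\]
a finite nonempty sum with nonzero vector polynomials $Y_\zeta$. By linear independence, each summand is annihilated by $\mathcal P(-\frac d{dt})^T$. The leading coefficient of $Y_\zeta$ therefore lies in $\ker\mathcal P(\zeta)^T$, and $\zeta$ is a zero. Since $F$ has full row rank, every nonzero vector in such a kernel has a nonzero $p$-part.

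Next we isolate the dominant terms. Let $\alpha$ be the least real part of the exponents $\zeta$ in the sum, and $m$ the largest degree of a $Y_\zeta$ with $\re\zeta=\alpha$. Then
\begin{equation}\label{eq:dom}
t^{-m}\ee^{\alpha t}Y(t)=Q(t)+o(1)\qquad(t\to\infty),
\end{equation}
where $Q$ is a real trigonometric polynomial with nonzero $p$-part. That part does not tend to zero, so the boundedness of $\ee^{-\lambda_0t}p(t)$ forces $\alpha\ge-\lambda_0$. By non-resonance, there is $\Omega>0$ with
\[
Q(t)=Q_0+\re(Q_1\ee^{-\ii\Omega t}),\qquad Q_0\in\ker\mathcal P(\alpha)^T,\quad Q_1\in\ker\mathcal P(\alpha+\ii\Omega)^T,
\]
where $Q_0$ is real and $Q_0,Q_1$ are not both zero.

For an active channel $i$, consider the linear functionals
\[
\psi_i^a[p;\nu]=\nu_i-a_i(E^Tp)_i,\qquad\psi_i^b[p;\nu]=\nu_i-b_i(E^Tp)_i .
\]
Their convex combinations are the functionals $\nu_i-\delta(E^Tp)_i$ with $\delta\in[a_i,b_i]$. Since $\Delta(t)\in\mathcal D$, we have $\psi^a_i(Y)\psi^b_i(Y)\le0$ almost everywhere, and then everywhere by continuity. By~\eqref{eq:dom} and the periodicity of $Q$, the functions $f_a=\psi_i^a\circ Q$ and $f_b=\psi_i^b\circ Q$ satisfy $f_af_b\le0$ on $\R$. Both lie in the span of $1$, $\cos\Omega t$ and $\sin\Omega t$. We claim that one of the following holds:
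\begin{itemize}
\item[(A)] some convex combination of $f_a$ and $f_b$ vanishes identically;
\item[(B)] the means of $f_a$ and $f_b$ are nonzero and have opposite signs.
\end{itemize}
If one of the functions is identically zero, (A) holds. If $f_a$ takes both signs, it changes sign at exactly two points per period, and $f_b$ vanishes at both. The elements of the span that vanish at these two points form a line. Hence $f_b$ is a non-positive multiple of $f_a$, and (A) holds. The same applies if $f_b$ takes both signs. Otherwise each function is nonzero and keeps its sign. Their product is not identically zero, by analyticity, so the signs are opposite and (B) holds. This proves the claim.

The means of $f_a$ and $f_b$ are $\psi_i^a(Q_0)$ and $\psi_i^b(Q_0)$. If $Q_0\ne0$, then in either case a convex combination of $\psi_i^a$ and $\psi_i^b$ vanishes at $Q_0$, for every active $i$. If $Q_0=0$, then (A) holds for every active $i$, and the combination vanishes at $Q_1\ne0$. In both situations we have found $\zeta$ with $\re\zeta=\alpha$, a constant $\hat\Delta\in\mathcal D$ and $\hat p\ne0$ with $[\hat p;\hat\Delta E^T\hat p]\in\ker\mathcal P(\zeta)^T$. Thus $\hat p^T[A_1+E\hat\Delta F-\zeta\mathbb I\ \ B]=0$, which contradicts~\eqref{eq:hautus}.
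\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Suppose that $U(\e)$ is a Lipschitz RSF. The set $\mathcal K=\{U\le\alpha_1\}$ is a compact neighbourhood of $0$ inside the unit ball. Let $\e\in\mathcal K\setminus\{0\}$ and $\delta\in[0,2]$. The increment $\phi(\sigma+F\e)-\phi(\sigma)$ equals $2F\e$ at $\sigma=0$ and vanishes for large $\sigma$. So it equals $\delta F\e$ for some $\sigma=F_2\x_2$. Apply~\eqref{eq:decay} at $(\e+P\x_2,\x_2)$ with $\bu_2=0$ and $\bd_1=0$. We obtain a vector
\[
g=(A_1+\delta EF)\e+B\bv\quad\text{with}\quad\e+sg\in\mathcal K\ \text{ for all small }s>0 .
\]

Let $h(p)=\max_{\e\in\mathcal K}p^T\e$, and let $p\neq0$ be a silent solution with a continuous slope $\delta(t)$. At time $t$, choose a maximiser $\e$ for $p(t)$, which is nonzero, and the vector $g$ for $\delta(t)$. Then $\dot p^T\e+p^Tg=0$, so
\[
h(p(t+s))\ge p(t+s)^T(\e+sg)=h(p(t))+o(s).
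\]
A continuous function with non-negative lower right Dini derivative is non-decreasing. This applies to $h(p(t))$ and likewise to $h(-p(t))$. Hence the norm $\nm{p}_*=h(p)+h(-p)$ does not decrease along $p$.

With $\zeta=1+\ii$, take $p(t)=\re\big(\ee^{-\zeta t}[1;2-\zeta;-1;0]\big)$. By~\eqref{eq:ker}, it satisfies $B^Tp=0$ and $\dot p=-A_1^Tp-F^T\nu$, where
\[
E^Tp=\ee^{-t}\cos t,\qquad\nu=\ee^{-t}(\cos t+\sin t).
\]
It is therefore silent on $[-\pi/4,\pi/4]$, with $\delta(t)=1+\tan t\in[0,2]$. Since $\ee^tp(t)$ is a linear combination of $\cos t$ and $\sin t$,
\[
\ee^{\pi/4}p(\pi/4)=\sqrt2\,p(0)-\ee^{-\pi/4}p(-\pi/4).
\]
The triangle inequality and the monotonicity of $\nm{p(t)}_*$ give $\ee^{\pi/4}\le\sqrt2+\ee^{-\pi/4}$. The left-hand side exceeds $2.19$ and the right-hand side is below $1.88$, a contradiction.

Finally, if~\eqref{eq:lmi} were feasible, the interfaces could be chosen so that $\dot\e$ equals $H\e$ plus terms linear in $\bd_1$ and $\bu_2$, as in~\cite{WLS23}. A multiple of $\sqrt{\e^TM\e}$ would then be a Lipschitz RSF of the excluded form.
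\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
The equalities~\eqref{eq:match} are trivial, and the transfer function from $u$ to $\sigma$ is $1/(s^2+4)\not\equiv0$. A nonzero vector $[p;\nu]\in\ker\mathcal P(\zeta)^T$ has $p_\rho=p_\sigma=0$, $Z^Tp_\eta=\zeta p_\eta$ and $\nu=-\beta_0^Tp_\eta$. So the zeros are $\pm\ii$ and $\pm3\ii$, with $p_\eta$ proportional to $[1;\pm\ii;0;0]$ or $[0;0;1;\pm\ii]$. None of these vectors annihilates $\beta_0+\delta\beta_1=[2\delta;-1;0;-1]$ for real $\delta$. By Remark~\ref{rem:test}, \eqref{eq:hautus} holds.

For $u_2=0$, the abstraction has a $2\pi$-periodic solution $\bar\x(t)$ with $\bar\sigma(t)=\sin2t$, because the forcing in the equation for $\eta$ contains only the frequencies $0$, $2$ and $4$. Suppose that $\V$ is a Lipschitz RSF of rate $\lambda$. For $t\in\R/2\pi\mathbb Z$, put
\[
U(t,\e)=\V(\bar\x(t)+\e,\bar\x(t)),\qquad p(t)=[\cos t;\,\sin t;\,\cos3t;\,\sin3t].
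\]
We have $\dot p=-Z^Tp$ and
\[
p^T(\beta_0+\bar\sigma\beta_1)=2\cos t\sin2t-\sin t-\sin3t=0 .
\]
Consider the compact set $\mathcal K=\{(t,\e):U\le\alpha_1\}$, on which $\nm{\e}\le1$. There $\phi(\bar\sigma+\e_\sigma)-\phi(\bar\sigma)=\bar\sigma\e_\sigma+\e_\sigma^2/2$. Along the closed-loop direction $(1,\dot\e)$, the derivative of $p^T\e_\eta$ is therefore $\e_\sigma^2\cos t$, whose modulus is at most $U^2/\alpha_1^2$. Since $\V$ is Lipschitz, \eqref{eq:decay} gives $D^+U\le-\lambda U$ in the same direction. Hence
\[
\Theta=\frac{U^2}{\lambda\alpha_1^2}-p^T\e_\eta\qquad\text{satisfies}\qquad D^+\Theta\le-\frac{U^2}{\alpha_1^2}.
\]
At any point of $\mathcal K$ with $\e\ne0$, a short step in this direction stays in $\mathcal K$ and decreases $\Theta$. So the minimum of $\Theta$ on $\mathcal K$ is attained at $\e=0$ and equals $0$. It follows that $p(0)^T\e_\eta\le c\nm{\e}^2$ for all small $\e$. This is impossible, since the left-hand side is a nonzero linear function of $\e$.
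\end{proof}

\end{document}
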